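\documentclass[11pt,reqno]{amsart}
\usepackage{a4wide}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{assumption}{Assumption}[section]
\newcommand{\p}{\mathbb{P}}
\newcommand{\e}{\mathbb{E}}
\newcommand{\reals}{\mathbb{R}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\diff}{\,\mathrm{d}}
\newcommand{\me}{\mathrm{e}}
\newcommand{\tail}{\overline{\nu}}
\numberwithin{equation}{section}

\begin{document}

\title[Monotonicity of the optimal barrier in Omega models]{An exact criterion for monotonicity of the optimal dividend barrier in L\'evy Omega models with a log-convex tail}
\author{Claude}
\date{Autonomous unpublished manuscript}


\keywords{Optimal dividends, spectrally negative L\'evy processes, Omega models, barrier strategies, scale functions, comparative statics.}

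\begin{abstract}
We study de Finetti's dividend problem in an Omega model driven by a spectrally negative L\'evy process whose L\'evy measure has a log-convex tail. Mata and Renaud proved that a barrier strategy is optimal, and expected its level to be non-decreasing in the bankruptcy rate function. First, we decide this question for each such process and each discount rate. If the barrier for classical ruin is positive, then monotonicity holds if and only if the tail has a positive exponential decay rate $\alpha$ and an exponential loss of mean $1/\alpha$, suffered at that barrier, lowers the classical value function by at least $1/\alpha$ on average. Second, we show that the discount rates at which it fails form an interval. Monotonicity holds at small discount rates whenever $\alpha>0$ and the mean is positive, but it fails for the parameters of Mata and Renaud's numerical study. Finally, we construct models in which an increasing chain of rate functions produces any prescribed finite sequence of barriers strictly between zero and the classical one.
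\end{abstract}

\maketitle

\section{Introduction}

For a spectrally negative L\'evy process (SNLP) with classical ruin, the best dividend barrier minimises the derivative of a scale function; see Avram, Palmowski \& Pistorius \cite{APP} and Loeffen \cite{Loeffen}. Loeffen \& Renaud \cite{LR} showed that this barrier is optimal among all strategies if the L\'evy measure has a log-convex tail. In an \textit{Omega model}, introduced in \cite{AGS}, a firm with surplus $x<0$ stays in business but goes bankrupt at a rate $\omega(x)$. The corresponding fluctuation theory is due to Li \& Palmowski \cite{LP}. Under the same condition on the tail, a barrier strategy was shown to be optimal by Renaud \cite{Renaud} when $\omega$ is constant below zero (exponential Parisian ruin), and by Mata \& Renaud \cite{MR} for non-increasing, ultimately constant $\omega$. Transaction costs were added in \cite{Mata}.

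In Section~5 of \cite{MR}, the optimal level $b_\omega$ is expected to increase with $\omega$, on the grounds that a harsher rule calls for a larger reserve. This is supported there by computations for two families of rate functions. The closest comparison results we know of are the following. The Parisian barrier is at most the classical one \cite{Renaud}. In a Brownian model with both classical ruin and a constant bankruptcy rate below a threshold, the barrier increases with the threshold as long as the latter is low \cite{BER}. For the related problem with a penalty at ruin, optimal barriers for several penalties are computed in \cite{GLY}. We are not aware of an earlier criterion that decides monotonicity in $\omega$ for a given process and a given discount rate.

When there are jumps, a second effect competes with the one just described. Raising $\omega$ far below zero makes large claims fatal. A little more reserve is of small help against such claims, so the change acts like a higher discount rate, which favours paying earlier. We find exactly when the first effect always wins.

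\subsection{Stochastic model}

Let $X$ be a SNLP, without monotone paths, with Laplace exponent
\[
\psi(\theta)=\gamma\theta+\tfrac12\sigma^2\theta^2+\int_0^\infty\left(\me^{-\theta z}-1+\theta z\ind_{(0,1]}(z)\right)\nu(\mathrm{d}z)
\]
and generator
\[
\Gamma u(x)=\gamma u'(x)+\tfrac12\sigma^2u''(x)+\int_0^\infty\left(u(x-z)-u(x)+u'(x)z\ind_{(0,1]}(z)\right)\nu(\mathrm{d}z).
\]
Let $\Phi(r)$ be the largest root of $\psi=r$. We write $\e_x$ for the expectation given $X_0=x$, $\tau_y^+$ and $\tau_y^-$ for the first-passage times strictly above and below $y$, and $\mathbf{e}_r$ for an independent exponential random variable with rate $r$. The following is in force throughout.

\begin{assumption}\label{ass}
The tail $\tail(x)=\nu(x,\infty)$ is positive and log-convex on $(0,\infty)$.
\end{assumption}

Then $\nu$ has a density $f$, namely minus the right derivative of $\tail$. The hazard rate $f/\tail$ decreases to a limit $\alpha\in[0,\infty)$, which we call the \textit{decay rate} of the tail. Consequently,
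\begin{equation}\label{eq:tail}
x\mapsto\me^{\alpha x}f(x)\ \text{is non-increasing},\qquad \lim_{t\to\infty}\frac{\tail(t-y)}{\tail(t)}=\me^{\alpha y}\ \text{locally uniformly in $y$}.
\end{equation}
If $\alpha=0$, as for Pareto claims or stable processes, then $\int_1^\infty\me^{\varepsilon z}\nu(\mathrm{d}z)=\infty$ for all $\varepsilon>0$.

\subsection{Optimisation problem}

As in \cite{MR}, a \textit{bankruptcy rate function} is a non-increasing, piecewise absolutely continuous function $\omega\colon\reals\to[0,\infty)$ that vanishes on $[0,\infty)$ and equals a constant $\phi>0$ on $(-\infty,a)$, for some $a\le0$. Given a discount rate $q>0$, one maximises
\[
\e_x\left[\int_0^\infty\me^{-\int_0^t(q+\omega(X_s-L_s))\diff s}\diff L_t\right]
\]
over adapted, non-decreasing dividend processes $L$ that pay nothing while the surplus $X-L$ is negative and never make it negative by a payment. By Theorem~3.1 in \cite{MR}, it is optimal to pay out everything above a level $b_\omega\ge0$, whose definition is recalled in Section~\ref{sec:omega}.

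\begin{definition}
A bankruptcy rate function $\omega$ is \textit{stable} if $b_{\tilde\omega}\ge b_\omega$ for every bankruptcy rate function $\tilde\omega\ge\omega$. The model $(X,q)$ is \textit{monotone} if every $\omega$ is stable.
\end{definition}

\subsection{Contributions and organisation of the paper}

Theorem~\ref{thm:main} reduces monotonicity, which concerns all ordered pairs of rate functions, to a single inequality for the problem with classical ruin. Theorem~\ref{thm:q} describes the resulting transition in the discount rate, and so gives a large class of jump models in which the expectation in \cite{MR} is correct. Theorem~\ref{thm:pattern} shows that, over the whole class of models covered by \cite{MR}, the order of the rate functions imposes no order at all on the barriers.

In Section~\ref{sec:scale}, we express stability through the sign of the solution of a Volterra equation. The results are stated in Section~\ref{sec:results} and the criterion is proved in Section~\ref{sec:proof}. Section~\ref{sec:q} deals with the discount rate and with the numerical model of \cite{MR}. The last section contains the construction for Theorem~\ref{thm:pattern}.

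\section{Scale functions}\label{sec:scale}

For $r\ge0$, the scale function $W_r$ vanishes on $(-\infty,0)$ and has Laplace transform $1/(\psi-r)$. Set $W=W_q$. We use the following standard facts; see \cite{KKR} and Chapter~8 of \cite{Kyp}. The function $\me^{-\Phi(q)x}W(x)$ is positive and non-decreasing on $(0,\infty)$, with a finite limit. For $z<x\le d$ and $r>0$,
\begin{align}
\e_x\left[\me^{-q\tau_d^+};\tau_d^+<\tau_z^-\right]&=\frac{W(x-z)}{W(d-z)},\label{eq:exit}\\
\p_0(X_{\mathbf{e}_r}\in\mathrm{d}y)&=r\left(\Phi'(r)\me^{-\Phi(r)y}-W_r(-y)\right)\mathrm{d}y.\label{eq:resolvent}
\end{align}
Also, if $\chi$ is smooth and vanishes on $(-\infty,0]$, then
\begin{equation}\label{eq:fundamental}
(\Gamma-q)(W*\chi)=\chi.
\end{equation}
For compactly supported $\chi$, this follows by taking Laplace transforms. The general case follows because both sides at $x$ depend only on $\chi$ restricted to $(-\infty,x+1]$.

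By Theorem~1.2 in \cite{LR}, $W$ has a log-convex derivative on $(0,\infty)$. Let $W''$ be the right derivative of $W'$. It is non-decreasing and right-continuous. It tends to infinity because $W'\ge\Phi(q)W$, and it is $O(\me^{\Phi(q)x})$ because $W''(x)\le W'(x+1)\le W(x+2)$ for large $x$.

Let $b_\infty$ be the smallest minimiser of $W'$ on $[0,\infty)$, where $W'(0):=W'(0+)$. Thus, for $x>0$, we have $W''(x)<0$ if and only if $x<b_\infty$. The value function for classical ruin is $v_\infty=W/W'(b_\infty)$ on $(-\infty,b_\infty]$; see \cite{LR}.

For $x>0$, define $K(x)=\int_0^x\me^{-\alpha(x-y)}W(y)\diff y$ and
\begin{equation}\label{eq:Theta}
\Theta(x)=\me^{\alpha x}K''(x)=\me^{\alpha x}W'(x)-\alpha\int_{[0,x]}\me^{\alpha y}W(\mathrm{d}y),
\end{equation}
where $W(\mathrm{d}y)$ has an atom $W(0)$ at zero. Then
\begin{equation}\label{eq:Theta-increment}
\Theta(y)-\Theta(x)=\int_x^y\me^{\alpha t}W''(t)\diff t,\quad 0<x<y.
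\end{equation}
In particular, if $b_\infty>0$, then $\Theta$ attains its minimum at $b_\infty$.

\subsection{Omega scale functions}\label{sec:omega}

Let $H$ be the Omega scale function of $q+\omega$, denoted by $\mathcal{H}^{\omega_q}$ in \cite{MR}. It is positive and continuous, and $H(x)=\me^{\Phi(q+\phi)(x-a)}$ for $x\le a$. Lemma~2.2 in \cite{MR}, with $p=q$ and with the function $Z_q$ written as an integral of $W$, gives
\begin{equation}\label{eq:mixture}
H(x)=\int_{-\infty}^0W(x-y)\,\omega(y)H(y)\diff y,\quad x\in\reals.
\end{equation}
By Theorem~2.5 in \cite{LP}, for $x\le0$,
\begin{equation}\label{eq:passage}
\frac{H(x)}{H(0)}=\e_x\left[\me^{-\int_0^{\tau_0^+}(q+\omega(X_s))\diff s}\right]\le\me^{\Phi(q+\omega(0-))x}.
\end{equation}
The optimal level $b_\omega$ is the minimiser of $H'$ on $[0,\infty)$.

\begin{lemma}\label{lem:basic}
For $b>0$, the numbers $b-b_\omega$ and $H''(b)$ have the same sign. If $b_\infty=0$, then $b_\omega=0$. If $b_\infty>0$, then $b_\omega<b_\infty$, and $b_{\omega_k}\to b_\infty$ whenever $\omega_k(0-)\to\infty$.
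\end{lemma}

\begin{proof}
As in \cite{Renaud,MR}, we use that $H$ is a mixture of translates of $W$. By \eqref{eq:mixture} and dominated convergence, $H''(x)=\int_{-\infty}^0W''(x-y)\omega(y)H(y)\diff y$ is continuous on $(0,\infty)$. Since $W''$ is non-decreasing and unbounded, and $\omega H>0$ on $(-\infty,a)$, the function $H''$ is strictly increasing, and it is positive from $b_\infty$ onwards. This proves everything except the limit.

Fix $b,\delta>0$ with $b+2\delta<b_\infty$. There are constants $C_1,C_2>0$, not depending on $\omega$, such that
\[
W''(x)\le C_2W(x-b-\delta)-C_1W(x-b),\quad x>b.
\]
Indeed, $C_1=-W''(b+2\delta)/W(2\delta)$ works on $(b,b+2\delta]$, and the growth estimates above then provide $C_2$. Hence $H''(b)\le C_2H(-\delta)-C_1H(0)$. By \eqref{eq:passage}, this is negative once $\omega(0-)$ is large enough.
\end{proof}

\subsection{A Volterra equation for the barrier}

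Fix $\omega$ and $b\in(0,b_\infty)$. Set $w(x)=\omega(b-x)$ and $m(x)=w(x)H(b-x)$; both vanish for $x\le b$. By \eqref{eq:mixture},
\begin{equation}\label{eq:m}
H(b-y)=\int_b^\infty W(x-y)m(x)\diff x,\qquad H''(b)=\int_b^\infty W''(x)m(x)\diff x.
\end{equation}
Let $G$ be the locally bounded solution on $(0,\infty)$ of
\begin{equation}\label{eq:G}
G(x)=W''(x)+\int_b^{\infty}W(x-y)w(y)G(y)\diff y.
\end{equation}
Since $W$ vanishes on $(-\infty,0)$, this is a Volterra equation, and $G=W''<0$ on $(0,b]$. The solution is given by a Neumann series and is right-continuous. The kernel is non-negative, so an equation of this form with a non-positive forcing term has a non-positive solution. We refer to this as the \textit{sign principle}.

For $A>b$, let $G_A$ be the right-hand side of \eqref{eq:G} with the integral restricted to $(b,A)$. It coincides with $G$ on $(0,A]$.

\begin{lemma}\label{lem:identity}
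For every $A>b$, we have $H''(b)=\int_A^\infty m(x)G_A(x)\diff x$.
\end{lemma}

\begin{proof}
By Fubini's theorem and \eqref{eq:m},
\[
\int_b^\infty m(x)G_A(x)\diff x=H''(b)+\int_b^Aw(y)G(y)H(b-y)\diff y=H''(b)+\int_b^Am(y)G_A(y)\diff y.\qedhere
\]
\end{proof}

\begin{proposition}\label{prop:stable}
Suppose that $b_\omega>0$ and take $b=b_\omega$. Then $\omega$ is stable if and only if $G\le0$ on $(0,\infty)$. If it is not stable, then there is $z>0$ such that, for all large $M$, the function
\begin{equation}\label{eq:floor}
\tilde\omega=M\ind_{(-\infty,-z)}+\omega\ind_{[-z,0)}
\end{equation}
satisfies $\tilde\omega\ge\omega$ and $b_{\tilde\omega}<b_\omega$.
\end{proposition}

\begin{proof}
Objects attached to $\tilde\omega$, with the same $b$, carry a tilde. Suppose that $G\le0$ and $\tilde\omega\ge\omega$. Then
\[
\tilde G-G=W*\big((\tilde w-w)G\big)+W*\big(\tilde w(\tilde G-G)\big),
\]
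so $\tilde G\le G\le0$ by the sign principle. Hence $\tilde G_A\le W''$, and Lemma~\ref{lem:identity} gives $\tilde H''(b)\le\int_A^\infty\tilde m(x)W''(x)\diff x$. Letting $A\to\infty$, we get $\tilde H''(b)\le0$, that is, $b_{\tilde\omega}\ge b$.

Now suppose that $G(A)>0$ for some $A$, necessarily greater than $b$. Take $\tilde\omega$ as in \eqref{eq:floor} with $z=A-b$ and $M\ge\phi$. Since $\tilde w=w$ on $(b,A]$, we have $\tilde G_A=G_A$. By Lemma~\ref{lem:identity}, $\tilde H''(b)$ is a positive multiple of
\[
\Phi(q+M)\int_A^\infty\me^{-\Phi(q+M)(x-A)}G_A(x)\diff x.
\]
As $G_A$ is right-continuous and of at most exponential growth, this tends to $G(A)>0$ as $M\to\infty$. Thus $b_{\tilde\omega}<b$ for large $M$.
\end{proof}

The next bound does not depend on $\omega$.

\begin{lemma}\label{lem:bound}
Suppose that $\omega$ is stable and $b=b_\omega>0$. Set $n=-wG\ge0$. For $A>b_\infty+1$,
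\[
\int_0^{A-1}n(y)\diff y\le C_A:=\sup_{x\ge A}\frac{W''(x)}{W(x-A+1)},\qquad\text{and}\qquad C_A=O(\me^{\Phi(q)A}).
\]
\end{lemma}

\begin{proof}
For $x\ge A$, we have $G_A(x)\le W(x-A+1)\big(C_A-\int_0^{A-1}n(y)\diff y\big)$. Integrate against $m$ and use Lemma~\ref{lem:identity}, in which $H''(b)=0$. The estimate on $C_A$ follows from the growth of $W$ and $W''$.
\end{proof}

\section{Monotonicity of the optimal barrier}\label{sec:results}

If $b_\infty=0$, the model is trivially monotone by Lemma~\ref{lem:basic}. Our main result covers all other cases.

\begin{theorem}\label{thm:main}
Under Assumption~\ref{ass}, let $q>0$ be such that $b_\infty>0$. The model is monotone if and only if $\Theta(b_\infty)\le0$ or, equivalently,
\begin{equation}\label{eq:criterion}
\alpha>0\qquad\text{and}\qquad\e\left[v_\infty(b_\infty)-v_\infty(b_\infty-\mathbf{e}_\alpha)\right]\ge\e\left[\mathbf{e}_\alpha\right].
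\end{equation}
More precisely:
\begin{enumerate}
\item[(a)] If \eqref{eq:criterion} holds, then $\omega\le\tilde\omega$ implies $b_\omega\le b_{\tilde\omega}$.
\item[(b)] If \eqref{eq:criterion} fails, then there is $p_0$ such that no $\omega$ with $\omega(0-)\ge p_0$ is stable.
\item[(c)] If $\alpha=0$, then no $\omega$ with $b_\omega>0$ is stable.
\end{enumerate}
In (b) and (c), the barrier is strictly lowered by a rate function of the form \eqref{eq:floor}.
\end{theorem}

The two forms of the criterion agree. If $\alpha=0$, then $\Theta=W'>0$. If $\alpha>0$, then $\me^{-\alpha x}\Theta(x)=W'(x)-\alpha\,\e[W(x)-W(x-\mathbf{e}_\alpha)]$.

\begin{remark}
The variable $\mathbf{e}_\alpha$ is the limit in law of the excess of a claim over a high threshold. A loss of this size has two consequences for a firm at the classical barrier. The part taken from the reserve costs at least its face value, since $v_\infty'\ge1$ on $(0,b_\infty)$. The part beyond the reserve costs nothing further, by limited liability. The criterion asks that the first consequence outweigh the second.
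\end{remark}

Next, we let $q$ vary. Set $c=\gamma+\int_{(0,1]}z\,\nu(\mathrm{d}z)\in(-\infty,\infty]$, $\lambda=\tail(0+)$ and
\[
q_0=\begin{cases}
0&\text{if $\sigma>0$ and $c\le0$},\\
\big(\sqrt{cf(0+)}-\lambda\big)_+&\text{if $\sigma=0$ and $f(0+)<\infty$},\\
\infty&\text{otherwise}.
\end{cases}
\]

\begin{theorem}\label{thm:q}
Under Assumption~\ref{ass}, we have $b_\infty>0$ if and only if $q<q_0$. If $q_0>0$, then there is $q_1\in[0,q_0]$ such that the model fails to be monotone exactly when $q_1<q<q_0$. Moreover:
\begin{enumerate}
\item[(a)] $q_1\le\max\{\psi(\alpha),0\}$; in particular, $q_1=0$ if $\alpha=0$.
\item[(b)] If $\alpha>0$ and $\psi'(0+)>0$, then $q_1>0$.
\item[(c)] If $q_0<\infty$, then $q_1=q_0$ if and only if $f(0+)\le c\alpha^2$.
\end{enumerate}
\end{theorem}

Our last result measures how badly monotonicity can fail. The model in it depends on the prescribed sequence.

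\begin{theorem}\label{thm:pattern}
Let $\beta_1,\dots,\beta_N\in(0,1)$, in any order. There exist a Cram\'er--Lundberg process satisfying Assumption~\ref{ass}, a discount rate $q>0$ and bankruptcy rate functions $\omega_1\le\dots\le\omega_N$, each taking two values on $(-\infty,0)$, such that $b_\infty=1$ and $b_{\omega_i}=\beta_i$ for all $i$.
\end{theorem}

In particular, a harsher rule can move the barrier from almost $b_\infty$ to almost zero, which is the whole range allowed by Lemma~\ref{lem:basic}.

\section{Proof of Theorem~\ref{thm:main}}\label{sec:proof}

By Proposition~\ref{prop:stable}, it remains to determine the sign of $G$.

\subsection{Sufficiency}

\begin{lemma}\label{lem:key}
Suppose that $\Theta(b_\infty)\le0$. Let $b\in(0,b_\infty)$ and suppose that $A=\inf\{x>0\colon G(x)>0\}$ is finite. Then $G_A>0$ on $(A,\infty)$.
\end{lemma}

\begin{proof}
Here, set $n=-wG\ind_{(b,A)}\ge0$, so that $G_A=W''-W*n$. By right-continuity, $G(A)\ge0$. Hence $W''(A)\ge0$ and $A\ge b_\infty$.

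The function $G_A$ takes positive values arbitrarily close to $A$ on the right. Otherwise, the sign principle applied to $G=G_A+W*(wG\ind_{(A,\infty)})$ and right-continuity would give $G\le0$ on some $[A,d]$ with $d>A$, contrary to the definition of $A$. If $n=0$ almost everywhere, then $G_A=W''$ is non-decreasing and we are done. We assume otherwise, and it suffices to prove that
\begin{equation}\label{eq:ratio}
x\mapsto G_A(x)/W(x-A)\quad\text{is non-decreasing on $(A,\infty)$}.
\end{equation}

Since $W''$ can be singular at zero, we use finite differences. For $0<2\varepsilon<b$, set
\[
D_\varepsilon g(y)=\frac{g(y)-2g(y-\varepsilon)+g(y-2\varepsilon)}{\varepsilon^2},\qquad u_\varepsilon=D_\varepsilon W-W*n.
\]

First, we determine the sign of $u_\varepsilon$ on $[0,A]$. It is non-negative on $[0,\varepsilon)$. On $(\varepsilon,2\varepsilon)$, its derivative is $\varepsilon^{-2}(W'(y)-2W'(y-\varepsilon))$, which is negative because $W'$ is positive and decreasing on $(0,b)$. On $(2\varepsilon,A]$, we have $D_\varepsilon W(y)\le W''(y-)$ because $W''$ is non-decreasing, so $u_\varepsilon(y)\le G(y-)\le0$. Therefore, $u_\varepsilon(A)\le0$, and there is $y_\varepsilon\in[\varepsilon,2\varepsilon]$ such that $u_\varepsilon\ge0$ almost everywhere on $(0,y_\varepsilon)$ and $u_\varepsilon\le0$ almost everywhere on $(y_\varepsilon,A)$.

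Second, $\int_0^A\me^{\alpha y}D_\varepsilon W(y)\diff y=\me^{\alpha A}D_\varepsilon K(A)\to\Theta(A)$ as $\varepsilon\downarrow0$. By \eqref{eq:Theta-increment},
\[
\lim_{\varepsilon\downarrow0}\int_0^A\me^{\alpha y}u_\varepsilon(y)\diff y=\Theta(b_\infty)+\int_{b_\infty}^A\me^{\alpha y}G(y)\diff y-\int_0^{b_\infty}\me^{\alpha y}(W*n)(y)\diff y.
\]
Each of the three summands is non-positive. Since $n$ is not almost everywhere zero, one of the last two is negative. By \eqref{eq:tail}, for $s>A$, the function $y\mapsto\me^{-\alpha y}f(s-y)$ is non-decreasing on $[0,A]$. The usual single-crossing argument then gives, for all small $\varepsilon$ and all $s>A$,
\[
S_\varepsilon(s):=\int_0^Au_\varepsilon(y)f(s-y)\diff y\le\me^{-\alpha y_\varepsilon}f(s-y_\varepsilon)\int_0^A\me^{\alpha y}u_\varepsilon(y)\diff y\le0.
\]

Finally, let $A<x<d$ and $T=\tau_A^-\wedge\tau_d^+$. By \eqref{eq:exit} and the strong Markov property, $W(x-z)=\e_x[\me^{-qT}W(X_T-z)]$ for every $z\le A$. The function $u_\varepsilon$ is an integral of $W(\cdot-z)$ against a finite signed measure on $[0,A]$, so it satisfies the same identity. We split the expectation according to whether $X_T=d$, $X_T=A$ or $X_T<A$, and use the compensation formula in the last case:
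\[
u_\varepsilon(x)=\frac{W(x-A)}{W(d-A)}u_\varepsilon(d)+u_\varepsilon(A)\,\e_x\left[\me^{-qT};X_T=A\right]+\e_x\left[\int_0^T\me^{-qt}S_\varepsilon(X_t)\diff t\right].
\]
The last expectation converges absolutely because $u_\varepsilon$ is bounded on $(-\infty,A]$. The last two terms are non-positive. Letting $\varepsilon\downarrow0$, we obtain $G_A(x-)/W(x-A)\le G_A(d-)/W(d-A)$, and \eqref{eq:ratio} follows by right-continuity.
\end{proof}

We can now prove (a). If $b_\omega=0$, there is nothing to show. Otherwise, take $b=b_\omega$. If $G$ were positive somewhere, then Lemmas~\ref{lem:identity} and~\ref{lem:key} would give $H''(b)>0$, whereas $H''(b)=0$. Hence $G\le0$ and $\omega$ is stable.

\subsection{Necessity}

Fix a smooth probability density $\rho$ with compact support in $(0,1)$. Given a stable $\omega$ with $b=b_\omega>0$, let $n=-wG\ge0$ and set
\begin{equation}\label{eq:u}
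u=W*(\rho''-n*\rho).
\end{equation}
By \eqref{eq:fundamental} and \eqref{eq:G}, on $[1,\infty)$ we have
\begin{equation}\label{eq:super}
(\Gamma-q)u=-n*\rho\le0\qquad\text{and}\qquad u=G*\rho\le0.
\end{equation}

To prove (b), suppose that there are stable functions $\omega_k$ with $p_k=\omega_k(0-)\to\infty$. We show that $\Theta(b_\infty)\le0$. By Lemma~\ref{lem:basic}, $b_k=b_{\omega_k}\to b_\infty$, so we may assume that $b_k>0$ and define $G_k$, $n_k$ and $u_k$ as above. On $(b_k,\infty)$ we have $|G_k|\le n_k/p_k$. Hence, by Lemma~\ref{lem:bound},
\[
W*n_k=(W''-G_k)\ind_{(b_k,\infty)}\longrightarrow W''\ind_{(b_\infty,\infty)}\quad\text{in $L^1_{\mathrm{loc}}(\reals)$}.
\]
Therefore $u_k$ and its first two derivatives converge, uniformly on each half-line $(-\infty,A]$, to
\[
u_\infty=W*\rho''-\big(W''\ind_{(b_\infty,\infty)}\big)*\rho
\]
and its derivatives. The function $u_\infty$ vanishes outside $[0,b_\infty+1]$. Passing to the limit in \eqref{eq:super}, we get
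\[
\int u_\infty(y)f(s-y)\diff y=(\Gamma-q)u_\infty(s)\le0,\quad s>b_\infty+1.
\]
Integrate over $s>t$, divide by $\tail(t)$ and let $t\to\infty$. By \eqref{eq:tail}, this yields $\int\me^{\alpha y}u_\infty(y)\diff y\le0$. On the other hand, for $A>b_\infty+1$, equations \eqref{eq:Theta} and \eqref{eq:Theta-increment} give
\begin{align*}
\int_0^A\me^{\alpha y}u_\infty(y)\diff y&=\int_0^1\me^{\alpha t}\rho(t)\Big[\Theta(A-t)-\big(\Theta(A-t)-\Theta(b_\infty)\big)\Big]\diff t\\
&=\Theta(b_\infty)\int_0^1\me^{\alpha t}\rho(t)\diff t.
\end{align*}
Thus $\Theta(b_\infty)\le0$, which proves (b).

\subsection{Heavy tails}

To prove (c), suppose that $\alpha=0$ and that $\omega$ is stable with $b=b_\omega>0$. Let $u$ be given by \eqref{eq:u}, and set $r=q+\phi$, $\ell=b-a+1$ and
\[
\chi=\rho''-n*\rho-\phi u.
\]
Since $n=-\phi G$ on $(b-a,\infty)$, the smooth function $\chi$ is supported in $[0,\ell]$. By Lemma~\ref{lem:bound}, the Laplace transforms of $n$ and $u$ converge on $(\Phi(q),\infty)$, and there $\hat\chi=(\psi-r)\hat u$. It follows that $\hat\chi(\Phi(r))=0$ and $u=W_r*\chi$. By \eqref{eq:resolvent},
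\begin{equation}\label{eq:potential}
\e_x\left[\chi(X_{\mathbf{e}_r})\right]=-r\,u(x),\quad x\in\reals.
\end{equation}
In particular, $u$ is integrable and $\int\chi=-r\int u$. Integrating the definition of $\chi$, we find
\[
\frac qr\int\chi=-\int n<0.
\]
The inequality is strict because $n=0$ almost everywhere would give $G=W''$, which is eventually positive.

Let $R(t)=\p_0(-X_{\mathbf{e}_r}>t)$. Integrating \eqref{eq:potential} over $(t,\infty)$ and using $u\le0$ on $[1,\infty)$, we get
\[
\int_0^\ell\chi(y)R(t-y)\diff y\ge0,\quad t\ge1.
\]
As $\nu$ has no exponential moment, neither does $-X_{\mathbf{e}_r}$; see Theorem~3.6 in \cite{Kyp}. So $R$ does not decay exponentially, which forces $\liminf_{t\to\infty}R(t-\ell)/R(t)=1$. Dividing by $R(t)$ and passing to the limit along a suitable sequence, we obtain $\int\chi\ge0$. This contradiction proves (c). The last assertion of the theorem is contained in Proposition~\ref{prop:stable}.\qed

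\section{Sensitivity with respect to the discount rate}\label{sec:q}

\subsection{Proof of Theorem~\ref{thm:q}}

By convexity of $W'$, we have $b_\infty>0$ if and only if $W''(0+)<0$. There are three cases.

If $\sigma>0$, then $W(0)=0$ and $W'(0+)=2/\sigma^2$. The initial value theorem gives
\[
W''(0+)=\lim_{\theta\to\infty}\theta\left(\frac{\theta^2}{\psi(\theta)-q}-\frac2{\sigma^2}\right)=-\frac{4c}{\sigma^4}.
\]
If $\sigma=0$ and $\lambda=\infty$, then $f(0+)=\infty$ and $W'(0+)=\infty$, so $b_\infty>0$. If $\sigma=0$ and $\lambda<\infty$, then $cW=1+(q+\tail)*W$ on $[0,\infty)$, whence
\[
W(0)=\frac1c,\qquad W'(0+)=\frac{q+\lambda}{c^2},\qquad W''(0+)=\frac{(q+\lambda)^2-cf(0+)}{c^3}.
\]
This proves the first assertion.

We now write $\Theta_q$ for the function in \eqref{eq:Theta}, also when $q=0$, and set $\Lambda(q)=\inf_{x>0}\Theta_q(x)$. For $0\le q<r$, we have $W_r-W_q=(r-q)V$ with $V=W_q*W_r$; see Lemma~2.1 in \cite{MR}. Here $V(0)=0$, and $V'$ is the distribution function of the convolution of the measures $W_q(\mathrm{d}y)$ and $W_r(\mathrm{d}y)$. Thus $V'$ is non-decreasing and $0\le V'\le W_r^2$. Consequently, $b_\infty$ is non-increasing in $q$, and
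\begin{equation}\label{eq:Theta-q}
0\le\Theta_r(x)-\Theta_q(x)=(r-q)\left(\me^{\alpha x}V'(x)-\alpha\int_0^x\me^{\alpha y}V'(y)\diff y\right)\le(r-q)\me^{\alpha x}W_r(x)^2.
\end{equation}
So $\Lambda$ is non-decreasing. It is also continuous on $(0,\infty)$, because locally in $q$ the infimum can be taken over a fixed bounded interval. By Theorem~\ref{thm:main}, monotonicity fails exactly on $\{q\in(0,q_0)\colon\Lambda(q)>0\}$, which is therefore of the form $(q_1,q_0)$.

For (a), if $q>\psi(\alpha)$, then $\Phi(q)>\alpha$. Hence $\Theta_q(x)\ge\me^{\alpha x}(W'(x)-\alpha W(x))>0$ for all $x>0$, and in particular at $b_\infty$ when $q<q_0$.

For (b), the function $W_0$ is bounded because $\psi'(0+)>0$. As $\alpha>0$, the corresponding function $K$ is bounded too. Its derivative $\int_{[0,x]}\me^{-\alpha(x-y)}W_0(\mathrm{d}y)$ is positive, so $K$ cannot be convex. Thus $\Theta_0(x)<0$ for some $x>0$, and \eqref{eq:Theta-q} gives $\Lambda(q)<0$ for small $q$.

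For (c), at $q=q_0$ we have $b_\infty=0$, so
\[
\Lambda(q_0)=W'(0+)-\alpha W(0)=\frac{\sqrt{cf(0+)}-\alpha c}{c^2}.
\]
By continuity and monotonicity of $\Lambda$, we have $q_1=q_0$ if and only if this number is non-positive.\qed

\subsection{A jump-diffusion example}

The computations in Section~5 of \cite{MR} use the discount rate $q=0.05$ and
\[
\psi(\theta)=0.075\,\theta+\frac{\theta^2}{32}-\frac{0.5\,\theta}{9+\theta}.
\]
Here $\alpha=9$ and $q_0=\infty$.

\begin{proposition}
For this process, $0.01\le q_1<0.05$. In particular, the model is monotone for $q\le0.01$ and is not monotone for $q=0.05$.
\end{proposition}

\begin{proof}
The Laplace transform of $K$ is $32/Q$, where $Q(\theta)=32(9+\theta)(\psi(\theta)-q)$ is a monic cubic with roots $\theta_1>0>\theta_2>\theta_3$. Hence
\[
K''(x)=32\sum_{i=1}^3k_i\me^{\theta_ix},\qquad k_i=\frac{\theta_i^2}{\prod_{j\ne i}(\theta_i-\theta_j)}.
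\]

For $q=0.05$, we have $Q(\theta)=\theta^3+11.4\,\theta^2+4\theta-14.4$. Its sign changes show that
\[
\theta_1\in(0.93,0.94),\qquad\theta_2\in(-1.42,-1.41),\qquad\theta_3\in(-10.92,-10.91).
\]
It follows that $k_1>0.03$, $k_2>-0.091$ and $k_3>1$. For $x>0$, we then have
\[
\tfrac1{32}\me^{-\theta_2x}K''(x)>0.03\,\me^{2.34x}+\me^{-9.51x}-0.091.
\]
By the weighted arithmetic-geometric mean inequality with weight $t=9.51/11.85$, the sum of the two exponential terms is at least $(0.03/t)^t(1-t)^{t-1}>0.098$. So $\Theta>0$ everywhere.

For $q=0.01$, we have $Q(\theta)=\theta^3+11.4\,\theta^2+5.28\,\theta-2.88$, and
\[
\theta_1\in(0.31,0.32),\qquad\theta_2\in(-0.83,-0.82),\qquad\theta_3\in(-10.9,-10.8).
\]
Now $k_1<0.009$, $k_2<-0.057$ and $k_3<1.1$. Therefore
\[
\tfrac1{32}K''(1)<0.009\,\me^{0.32}-0.057\,\me^{-0.83}+1.1\,\me^{-10.8}<0,
\]
and $\Theta(b_\infty)\le\Theta(1)<0$.
\end{proof}

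This does not contradict the figures in \cite{MR}. They concern two particular families with $\omega\le1.5$, whereas Theorem~\ref{thm:main}(b) applies to large rates.

\section{Proof of Theorem~\ref{thm:pattern}}

We perturb a model in which $W'$ is constant. For $\kappa\in(0,1)$ and $\varepsilon\ge0$, take $\sigma=0$, premium rate $c=1$, discount rate $q=\varepsilon^2$ and tail
\[
\tail_\varepsilon(x)=\me^{-x+\varepsilon j(x)},\qquad j(x)=\me\,(1-x)_++\kappa-1.
\]
This tail is decreasing and log-convex. In this section, a superscript $\varepsilon$ indicates the model. For $z>1$ and $p\in(0,\frac12)$, consider
\[
\omega_{z,p}=\tfrac12\ind_{(-\infty,-z)}+p\ind_{[-z,0)}.
\]
Let $\mu^\varepsilon_{z,p}$ be the probability measure on $(0,\infty)$ with density $\omega_{z,p}(-y)H^\varepsilon(-y)/I^\varepsilon$, where $I^\varepsilon$ is the normalising constant. For $\varepsilon=0$, we still define $H^0$ by its exponential form below $-z$ and by \eqref{eq:mixture}.

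\subsection{The unperturbed model}

For $\varepsilon=0$, nothing depends on $\kappa$. We have $\psi(\theta)=\theta^2/(1+\theta)$, $W^0(x)=1+x$ and $\Phi(\frac12)=1$. As $p\downarrow0$, equation \eqref{eq:mixture} gives $I^0\to\frac12$ and $H^0(x)\to(2+x+z)/2$ uniformly on $[-z,0]$. Hence, for $\beta\in(0,1)$,
\[
\lim_{p\downarrow0}\frac{\mu^0_{z,p}(0,1-\beta)}{p}=\int_0^{1-\beta}(2+z-y)\diff y=:\frac1{s(z,\beta)}.
\]
Since $s(z,\beta)\to0$ as $z\to\infty$, we can choose $z_N$, then $z_{N-1}$, and so on, such that $z_1>\dots>z_N>1$ and the numbers $s_i=s(z_i,\beta_i)$ satisfy $s_{i+1}>4s_i$. We then fix $\kappa$ so small that $2\kappa s_N<\frac12$ and
\begin{equation}\label{eq:bracket}
\mu^0_{z_i,\kappa s_i/2}(0,1-\beta_i)<\kappa<\mu^0_{z_i,2\kappa s_i}(0,1-\beta_i),\quad i=1,\dots,N.
\end{equation}

\subsection{The perturbation}

Let $g^\varepsilon=\varepsilon^2+\tail_\varepsilon$. The measure $U^\varepsilon=W^\varepsilon(\mathrm{d}x)$ has Laplace transform $1/(1-\hat g^\varepsilon)$, so
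\[
U^\varepsilon-U^0=U^\varepsilon*U^0*(g^\varepsilon-g^0).
\]
Since $\hat g^0(\frac12)=\frac23$, the integrals $\int\me^{-x/2}U^\varepsilon(\mathrm{d}x)$ are bounded for small $\varepsilon$. Also, $(g^\varepsilon-g^0)/\varepsilon$ converges uniformly to $J(x)=\me^{-x}j(x)$. It follows that $|(W^\varepsilon)'(x)-1|\le C\varepsilon\me^{x/2}$ and then that
\begin{equation}\label{eq:expansion}
\frac{(W^\varepsilon)'(x)-1}{\varepsilon}\longrightarrow F(x):=(U^0*U^0*J)(x)=\me+\kappa-1+(\kappa-1)x+(x-1)_+.
\end{equation}
The last equality is checked by computing the Laplace transform $((1+\theta)/\theta)^2\hat J(\theta)$. The functions in \eqref{eq:expansion} are convex, so their right derivatives converge at every $x\ne1$, $x>0$, to $F'(x)=\kappa-\ind_{(0,1)}(x)$. Therefore $b_\infty^\varepsilon\to1$.

Fix $z$ and $p$. On $(-\infty,-z]$, the function $H^\varepsilon$ is an exponential whose rate tends to $1$. On $[-z,0]$, it solves a Volterra equation whose kernel and forcing term converge uniformly. Hence the densities of $\mu^\varepsilon_{z,p}$ converge pointwise to that of $\mu^0_{z,p}$ and are bounded by $C\me^{-3y/4}$. By \eqref{eq:mixture}, \eqref{eq:expansion} and dominated convergence, for $x>0$,
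\[
\frac1\varepsilon\left(\frac{(H^\varepsilon)'(x)}{I^\varepsilon}-1\right)\longrightarrow\int_0^\infty F(x+y)\,\mu^0_{z,p}(\mathrm{d}y).
\]
These functions are convex and the limit is continuously differentiable. So, locally uniformly in $x\in(0,1)$,
\[
\frac{(H^\varepsilon)''(x)}{\varepsilon I^\varepsilon}\longrightarrow\kappa-\mu^0_{z,p}(0,1-x).
\]

In view of \eqref{eq:bracket}, we can fix $\varepsilon>0$ such that, for each $i$ and with $z=z_i$, the number $(H^\varepsilon)''(\beta_ib_\infty^\varepsilon)$ is positive for $p=\kappa s_i/2$ and negative for $p=2\kappa s_i$. This number is continuous in $p$, so it vanishes at some $p_i\in(\kappa s_i/2,2\kappa s_i)$. By Lemma~\ref{lem:basic}, the optimal barrier for $\omega_i=\omega_{z_i,p_i}$ is $\beta_ib_\infty^\varepsilon$. Since $p_1<\dots<p_N<\frac12$ and $z_1>\dots>z_N$, we have $\omega_1\le\dots\le\omega_N$. Taking $b_\infty^\varepsilon$ as the monetary unit completes the proof.\qed

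\end{document}
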